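\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\floatstyle{ruled}
\newfloat{Algorithm}{t}{loa}

\newcommand{\R}{\mathbb{R}}
\newcommand{\extR}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\linear}{\mathcal{L}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{:=}
\newcommand{\TGV}{\textup{TGV}}
\newcommand{\TV}{\textup{TV}}
\DeclareMathOperator{\dist}{dist}

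\begin{document}

\title{Noise accelerates the PDHGM on strongly convex subspaces:\\ generic $O(1/N^2)$ rates for semi-algebraic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the primal-dual method of Chambolle and Pock when the data term is strongly convex only on a subspace. For solvable finite-dimensional semi-algebraic problems, and all data outside a null set, we prove that the \emph{unmodified} method converges on this subspace at the rate $O(1/N^2)$ in squared distance. The exponent is optimal for this method. The main step is a partial error bound: for generic data, the error on the subspace is bounded by a multiple of the residual instead of its square root. For an anchored variant and random data we also obtain a non-asymptotic $O(1/N^2)$ bound in probability, whose constant depends on the dimensions but on no error bound modulus. The results apply to discretised total generalised variation denoising and to total variation deblurring and inpainting. For inpainting, we show that the usual full error bound can fail on an open set of data.
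\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be finite-dimensional Hilbert spaces, $K \in \linear(X;Y)$, and $A \in \linear(X;\R^d)$. Let $G_1: X \to \extR$ and $F^*: Y \to \extR$ be convex, proper, and lower semicontinuous, and let $G_0:\R^d \to \R$ be differentiable and strongly convex with factor $\gamma>0$. Given data $f \in \R^d$, we consider the problem
\begin{equation}
    \label{eq:problem}
    \tag{P}
    \min_{x \in X} \max_{y \in Y}\ G_0(f-Ax) + G_1(x) + \iprod{Kx}{y} - F^*(y).
\end{equation}
A standard tool for it is the method of Chambolle and Pock \cite{cp}, also known as the PDHGM. If $A$ is injective, its step lengths can be tuned to give $\norm{x^N-\hat x}^2=O(1/N^2)$. In inverse problems, however, $A$ often has a kernel, and strong convexity is confined to $(\ker A)^\perp$. Let $P$ be the orthogonal projection onto this subspace, so that $\norm{Px}$ and $\norm{Ax}$ are equivalent seminorms.

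Valkonen and Pock \cite{vp} asked whether the accelerated rate can be kept for $Px$. The methods they designed have mixed rates, in which a term of order at least $1/N$ remains. They also reported that on total generalised variation ($\TGV$) denoising the unmodified PDHGM eventually overtakes these methods, although its known rate was only $O(1/N)$.

We show that the unmodified method has the rate they sought, provided that the problem is semi-algebraic and the data is generic. Precisely, there is a closed null set $\Nset \subset \R^d$ such that for every $f \notin \Nset$ for which \eqref{eq:problem} is solvable, all admissible step lengths, and every initialisation, we have
\begin{equation}
    \label{eq:main-intro}
    \norm{P(x^N-\hat x)}^2 = O(N^{-2-2\mu}) \quad\text{for some } \mu>0.
\end{equation}
We assume no strict complementarity, uniqueness, or growth condition. The remaining part of $x^N$ may converge at an arbitrarily slow polynomial rate, so the subspace really is accelerated relative to the rest. Data corrupted by noise with a density avoids $\Nset$ almost surely.

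The reason for \eqref{eq:main-intro} is an error bound. Write $u=(x,y)$, and let $v$ be a residual of the optimality conditions at $u$. Partial strong convexity gives
\begin{equation}
    \label{eq:sqrt}
    \gamma\norm{A(x-\hat x)}^2 \le \norm{v}\,\norm{u-\hat u}.
\end{equation}
We prove that for generic $f$ the square disappears: on bounded sets,
\begin{equation}
    \label{eq:peb-intro}
    \norm{A(x-\hat x)} \le \kappa\norm{v}.
\end{equation}
The idea is that $\nabla G_0(f-A\hat x)$ is the derivative of the optimal value with respect to the data, and that $u$ determines this value up to $O(\norm{v})$. A small function can have a large derivative on a large set only by oscillating, and a semi-algebraic function oscillates a bounded number of times. This argument needs a value function. Indeed, \eqref{eq:peb-intro} is false for general semi-algebraic monotone operators, so it cannot follow from monotonicity estimates alone.

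Earlier results on partial strong convexity \cite{vp,blockprox} hold for all data and in Hilbert spaces, but do not improve the order $1/N$. Without strong convexity, this order is optimal for the objective error when the dimension may grow with $N$ \cite{ouyangxu}. Faster rates for the PDHGM have been obtained from non-degeneracy or metric subregularity; see \cite{lfp}, and more recently \cite{diaz,jiang}. Valkonen \cite{subreg} introduced partial forms of subregularity, and proved linear convergence to certain strictly complementary solutions of imaging problems. In semi-algebraic optimisation such conditions are generic if \emph{all} the variables are tilted \cite{bdl,dil}. Noise does not do this, and we show that subregularity fails on an open set of data already for total variation inpainting of a $3 \times 3$ image. Genericity in the data alone was used by Vaiter et al.~\cite{vaiter} to differentiate solutions under a restricted injectivity condition. For arbitrary semi-algebraic problems, the {\L}ojasiewicz inequality yields polynomial rates \cite{blt}, with exponents that deteriorate with the degeneracy of the problem.

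Our methods also have precedents. The bound \eqref{eq:peb-intro} is an analogue, for the value function, of Verdier's regularity condition for stratifications \cite{loi}. Bounding variations by counting monotone pieces is classical in tame geometry \cite{yomdin}, and averaging over perturbed data is the viewpoint of smoothed analysis \cite{spielman}.

In Section \ref{sec:general} we prove \eqref{eq:peb-intro} in a general form, together with a version in expectation that is uniform over families of problems. In Section \ref{sec:rates} we derive the convergence rates. We show in Section \ref{sec:sharp} that the exponent $2$ is optimal, and examine the assumptions. Section \ref{sec:examples} treats the imaging problems of \cite{vp}. The main results are Theorems \ref{thm:mean} and \ref{thm:generic} for the error bound, and Theorems \ref{thm:anchored} and \ref{thm:standard} for the algorithms. Their constants depend on the dimensions in a way that we do not estimate.

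\section{A general partial error bound}
\label{sec:general}

\subsection{Background}

We allow the data to enter in a more general way than in \eqref{eq:problem}. Put $U \defeq X \times Y$ and $n \defeq \dim U$, and use orthonormal coordinates on $U$. Let $E:\R^d \times U \to \R$ be continuously differentiable, convex in $x$, and concave in $y$. We define
\[
    L_f(u) \defeq E(f,u) + G_1(x) + \iprod{Kx}{y} - F^*(y),
    \quad
    H_f(u) \defeq
    \begin{pmatrix}
        \partial G_1(x) + K^*y + \nabla_x E(f,u) \\
        \partial F^*(y) - Kx - \nabla_y E(f,u)
    \end{pmatrix}.
\]
A \emph{solution} is a saddle point $\hat u=(\hat x,\hat y)$ of $L_f$, equivalently a point with $0 \in H_f(\hat u)$. A \emph{residual} at $u$ is an element $v=(v_x,v_y) \in H_f(u)$.

Our error bounds control $\nabla_f E(f,u)$. Problem \eqref{eq:problem} is the case $E(f,u)=G_0(f-Ax)$. There $\nabla_f E(f,u)=\nabla G_0(f-Ax)$, so strong convexity gives
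\begin{equation}
    \label{eq:observable}
    \gamma\norm{A(x-\hat x)} \le \norm{\nabla_f E(f,u)-\nabla_f E(f,\hat u)}.
\end{equation}
It also gives $\iprod{v}{u-\hat u} \ge \gamma\norm{A(x-\hat x)}^2$. This implies \eqref{eq:sqrt}, and shows that all solutions have the same $A\hat x$.

\subsection{Definable families}

We fix an o-minimal structure on the real field \cite{dries,driesmiller}, and call its sets and functions \emph{definable}. The reader may take this to mean semi-algebraic. Larger structures also contain the exponential and the logarithm. We use the following standard facts.
\begin{enumerate}
    \item[(D1)] A set described by a first-order formula in definable sets is definable. Definable sets are Borel. The closure of a definable null set is definable, null, and nowhere dense.
    \item[(D2)] A definable family of non-empty sets has a definable selection.
    \item[(D3)] Given finitely many definable functions of $(\theta,t) \in \R^k \times \R$ with a common domain, there is an integer $m$ with the following property. For each $\theta$, the domain in $t$ consists of finitely many points and at most $m$ open intervals, on each of which all the functions are $C^1$ and monotone.
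\end{enumerate}
For semi-algebraic functions we also use two facts from \cite{bcr}.
\begin{enumerate}
    \item[(S1)] A semi-algebraic function of $t>0$ is given near $0$ by a convergent Puiseux series with finitely many negative powers. The series may be differentiated term by term.
    \item[(S2)] If $g,h \ge 0$ are continuous and semi-algebraic on a compact set, and $g$ vanishes wherever $h$ does, then $g \le Ch^\theta$ for some $C>0$ and $\theta \in (0,1]$.
\end{enumerate}

A \emph{definable family} of problems is one in which $X$, $Y$, and $d$ are fixed, and $E$, $K$, and the epigraphs of $G_1$ and $F^*$ depend definably on finitely many real parameters. By (D1), the graph of $H_f$ is then definable jointly in $f$ and these parameters. A single definable problem is a family with one member.

\subsection{The error bound in expectation}

For $u^0 \in U$ and $R,\varepsilon>0$, we introduce the worst error compatible with a residual of size $\varepsilon$:
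\begin{equation}
    \label{eq:omega}
    \omega(f;u^0,R,\varepsilon) \defeq \sup \norm{\nabla_f E(f,u)-\nabla_f E(f,\hat u)}.
\end{equation}
The supremum is over all $(u,\hat u,v)$ such that
\begin{equation}
    \label{eq:admissible}
    \norm{u-u^0} \le R, \quad \norm{\hat u-u^0} \le R, \quad 0 \in H_f(\hat u), \quad v \in H_f(u), \quad \norm{v} \le \varepsilon.
\end{equation}
It is finite, and we set it to zero if no such triple exists.

We say that a random $f \in \R^d$ has \emph{noise level} $s>0$ if its coordinates are independent, and each has a density bounded by $1/s$. Any fixed vector plus Gaussian white noise of standard deviation $s$ is an example.

\begin{theorem}
    \label{thm:mean}
    For every definable family there is a constant $C$, depending only on the family, with the following property. For every member of the family, all $u^0 \in U$ and $R,\varepsilon,s>0$, and every random $f$ with noise level $s$,
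    \begin{equation}
        \label{eq:mean}
        \E\, \omega(f;u^0,R,\varepsilon) \le C\,\frac{R\varepsilon}{s}.
    \end{equation}
\end{theorem}

\begin{remark}
    For \eqref{eq:problem}, the bound \eqref{eq:sqrt} gives $\norm{A(x-\hat x)} \le (2R\varepsilon/\gamma)^{1/2}$. By \eqref{eq:observable} and \eqref{eq:mean}, the expected error is at most $C/(2s)$ times the \emph{square} of this quantity. The constant is the same for all members of the family, however close to degenerate they are.
\end{remark}

We first record that a small residual determines the optimal value.

\begin{lemma}
    \label{lemma:value}
    If $0 \in H_f(\hat u)$ and $v \in H_f(u)$, then $\abs{L_f(u)-L_f(\hat u)} \le \norm{v}\,\norm{u-\hat u}$.
\end{lemma}

\begin{proof}
    The subgradient inequalities at $u$ and the saddle point property of $\hat u$ give
    \begin{align*}
        L_f(u) &\le L_f(\hat x,y)+\iprod{v_x}{x-\hat x} \le L_f(\hat u)+\iprod{v_x}{x-\hat x}, \\
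        L_f(u) &\ge L_f(x,\hat y)-\iprod{v_y}{y-\hat y} \ge L_f(\hat u)-\iprod{v_y}{y-\hat y}.
        \qedhere
    \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
    Fix $k \in \{1,\ldots,d\}$. Define $\omega_k$ as in \eqref{eq:omega}, but with
    \[
        e_k \defeq \partial_{f_k}E(f,u)-\partial_{f_k}E(f,\hat u)
    \]
    in place of the full difference of gradients. Then $\omega \le \sum_k \omega_k$.

    By (D1), $\omega_k$ is a definable function of $f$, $u^0$, $R$, $\varepsilon$, and the parameters of the family. On the set where $\omega_k>0$, we use (D2) to select $(u,\hat u,v)$, definably in all these variables, such that \eqref{eq:admissible} holds and $\abs{e_k} \ge \omega_k/2$. We apply (D3), with $t=f_k$ and all the other variables as $\theta$, to the coordinates of $u$ and $\hat u$, to $G_1(x)$, $G_1(\hat x)$, $F^*(y)$, $F^*(\hat y)$, and to
    \[
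        D \defeq L_f(u)-L_f(\hat u).
    \]
    These functions are finite, because the relevant subdifferentials are non-empty. The resulting integer $m$ depends only on the family and on $k$.

    Fix $\theta$, and let $I$ be one of the at most $m$ intervals. For $t \in I$, the vector $\xi \defeq v_x-K^*y-\nabla_x E(f,u)$ belongs to $\partial G_1(x(t))$. Hence $t' \mapsto G_1(x(t'))-\iprod{\xi}{x(t')}$ is minimised at $t'=t$, so that
    \[
        \frac{d}{dt}G_1(x(t))=\iprod{\xi}{\dot x(t)}.
    \]
    The same argument applies to $F^*$. Adding the derivatives of the smooth terms, we obtain
    \[
        \frac{d}{dt}L_f(u)=\partial_{f_k}E(f,u)+\iprod{v_x}{\dot x}-\iprod{v_y}{\dot y}.
    \]
    For $\hat u$ this identity holds with $v=0$. Subtraction gives
    \begin{equation}
        \label{eq:key}
        e_k=\dot D-\iprod{v_x}{\dot x}+\iprod{v_y}{\dot y},
        \quad\text{and thus}\quad
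        \abs{e_k} \le \abs{\dot D}+\varepsilon\norm{\dot u}.
    \end{equation}

    By Lemma \ref{lemma:value}, $\abs{D} \le 2R\varepsilon$. Since $D$ is monotone on $I$, it follows that $\int_I\abs{\dot D}\,dt \le 4R\varepsilon$. Each coordinate of $u$ is monotone and stays in an interval of length $2R$, so $\int_I\norm{\dot u}\,dt \le 2nR$. Summing \eqref{eq:key} over the intervals, we get
    \[
        \int_\R \omega_k\,df_k \le 2m(4+2n)R\varepsilon.
    \]
    This holds for all values of the other coordinates of $f$. Conditioning on them, and bounding the density of $f_k$ by $1/s$, we find $\E\,\omega_k \le 4m(n+2)R\varepsilon/s$. It remains to sum over $k$.
\end{proof}

\subsection{The error bound for generic data}

\begin{theorem}
    \label{thm:generic}
    For every definable problem there is a closed, nowhere dense, definable null set $\Nset \subset \R^d$ with the following property. For each $f \notin \Nset$ and $R>0$, there is $\kappa \ge 0$ such that
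    \begin{equation}
        \label{eq:peb}
        \norm{\nabla_f E(f,u)-\nabla_f E(f,\hat u)} \le \kappa\norm{v}
    \end{equation}
    whenever $\norm{u},\norm{\hat u} \le R$, $0 \in H_f(\hat u)$, and $v \in H_f(u)$. For \eqref{eq:problem}, this gives $\gamma\norm{A(x-\hat x)} \le \kappa\norm{v}$.
\end{theorem}

\begin{remark}
    The theorem itself needs no strong convexity. With $E(f,u)=-\iprod{f}{Bu}$ for a linear $B$, it says that a generic tilt along any subspace gives a Lipschitz error bound on that subspace. For injective $B$ this is generic strong subregularity, in line with \cite{dil}.
\end{remark}

\begin{proof}
    By (D3), the limit
    \[
        \kappa_R(f) \defeq \lim_{\varepsilon \searrow 0}\ \omega(f;0,R,\varepsilon)/\varepsilon \in [0,\infty]
    \]
    exists for all $f$ and $R$. For a standard Gaussian $f$, Fatou's lemma and Theorem \ref{thm:mean} give $\E\,\kappa_R(f) \le CR$. Thus $\kappa_R$ is finite almost everywhere.

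    Since $\kappa_R$ is non-decreasing in $R$, the set of $f$ with $\kappa_R(f)=\infty$ for some $R$ is a countable union of null sets. It is also definable. We take $\Nset$ to be its closure, and use (D1).

    If $f \notin \Nset$, then $\omega(f;0,R,\varepsilon)/\varepsilon$ is bounded for small $\varepsilon$. It is bounded for the remaining $\varepsilon$ as well, because $\nabla_f E(f,\cdot)$ is bounded on balls. Letting $\varepsilon \searrow \norm{v}$ gives \eqref{eq:peb}. The last claim follows from \eqref{eq:observable}.
\end{proof}

\section{Convergence rates on the subspace}
\label{sec:rates}

We return to \eqref{eq:problem}, and write $G(x) \defeq G_0(f-Ax)+G_1(x)$. For step lengths $\tau,\sigma>0$ with $\tau\sigma\norm{K}^2<1$, one step $u^+=T(u)$ of the PDHGM is
\begin{equation}
    \label{eq:cp}
    x^+ \defeq (I+\tau\partial G)^{-1}(x-\tau K^*y),
    \quad
    y^+ \defeq (I+\sigma\partial F^*)^{-1}(y+\sigma K(2x^+-x)).
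\end{equation}
As He and Yuan \cite{heyuan} observed, this is equivalent to
\begin{equation}
    \label{eq:pp}
    M(u-u^+) \in H_f(u^+)
    \quad\text{for}\quad
    M \defeq \begin{pmatrix} \tau^{-1}I & -K^* \\ -K & \sigma^{-1}I \end{pmatrix} > 0.
\end{equation}
Thus $T$ is the resolvent of the operator $M^{-1}H_f$, which is maximal monotone for the inner product $\iprod{u}{u'}_M \defeq \iprod{Mu}{u'}$. In particular, $T$ is non-expansive in $\norm{\cdot}_M$, and its fixed points are the solutions.

By Section \ref{sec:general}, an $O(1/N)$ bound on the residual in \eqref{eq:pp} gives an accelerated rate for $Ax$. We obtain such a bound first by anchoring, and then for the unmodified method.

\subsection{A non-asymptotic rate with anchoring}

\begin{Algorithm}
    \caption{Anchored PDHGM}
    \label{alg:anchored}
    \begin{algorithmic}[1]
    \REQUIRE A number $\Lambda>0$ with $\Lambda \ge \norm{K}$, and an initial point $u^0 \in U$.
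    \STATE Set $\tau \defeq \sigma \defeq 1/(2\Lambda)$ and $z^0 \defeq u^0$.
    \FOR{$i=0,1,2,\ldots$}
    \STATE With $T$ given by \eqref{eq:cp}, update
    \[
        u^{i+1} \defeq T(z^i),
        \qquad
        z^{i+1} \defeq \tfrac{1}{i+2}\,u^0+\tfrac{i+1}{i+2}\,u^{i+1}.
    \]
    \ENDFOR
    \end{algorithmic}
\end{Algorithm}

Algorithm \ref{alg:anchored} is Halpern's iteration for $T$. Lieder \cite{lieder} proved that for any non-expansive map on a Hilbert space, and any fixed point $\hat u$, this iteration satisfies
\begin{equation}
    \label{eq:lieder}
    \norm{z^i-T(z^i)}_M \le \frac{2\norm{u^0-\hat u}_M}{i+1}.
\end{equation}

\begin{theorem}
    \label{thm:anchored}
    Let \eqref{eq:problem} belong to a definable family, with constant $C$ in Theorem \ref{thm:mean}. Fix $u^0 \in U$ and $R>0$, let $f$ have noise level $s$, and let $\Omega$ be the event that \eqref{eq:problem} has a solution within distance $R$ of $u^0$. Then the iterates of Algorithm \ref{alg:anchored} satisfy
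    \begin{equation}
        \label{eq:anchored}
        \E\bigl[\mathbf{1}_\Omega\,\norm{A(x^N-\hat x)}\bigr] \le \frac{18\,C\Lambda R^2}{\gamma s N},
        \quad (N \ge 1).
    \end{equation}
    Consequently, for each $N \ge 1$ and $\delta \in (0,1)$, with probability at least $\mathbb{P}(\Omega)-\delta$,
    \begin{equation}
        \label{eq:anchored-prob}
        \norm{A(x^N-\hat x)}^2 \le \Bigl(\frac{18\,C\Lambda R^2}{\delta\gamma s}\Bigr)^2\frac{1}{N^2}.
    \end{equation}
    Moreover, $\norm{A(x^N-\hat x)}^2=O(1/N^2)$ for every $f \notin \Nset$ for which \eqref{eq:problem} is solvable.
\end{theorem}

\begin{remark}
    The algorithm does not use $\gamma$, $P$, $R$, or $s$. The estimate \eqref{eq:anchored-prob} involves no error bound modulus, and no lower bound on the singular values of $A$ or $K$.
\end{remark}

\begin{proof}
    The choice of step lengths gives $\Lambda I \le M \le 3\Lambda I$. Let $\hat u$ be a solution with $\norm{\hat u-u^0} \le R$. By \eqref{eq:pp} and \eqref{eq:lieder}, the vector $v^N \defeq M(z^{N-1}-u^N)$ is a residual at $u^N$, and
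    \[
        \norm{v^N} \le \sqrt{3\Lambda}\,\norm{z^{N-1}-u^N}_M \le 6\Lambda R/N.
    \]
    Non-expansiveness and induction give $\norm{u^N-\hat u}_M \le \norm{u^0-\hat u}_M$. Hence $\norm{u^N-u^0} \le (1+\sqrt3)R \le 3R$. By \eqref{eq:observable}, on $\Omega$ we therefore have
    \[
        \gamma\norm{A(x^N-\hat x)} \le \omega(f;u^0,3R,6\Lambda R/N).
    \]
    Theorem \ref{thm:mean} yields \eqref{eq:anchored}, and Markov's inequality yields \eqref{eq:anchored-prob}. The last claim follows from the same bounds on $v^N$ and $u^N$, together with Theorem \ref{thm:generic}.
\end{proof}

\subsection{The unmodified method}

We now state the result announced in \eqref{eq:main-intro}.

\begin{theorem}
    \label{thm:standard}
    Let $G_0$, $G_1$, and $F^*$ be semi-algebraic, and let $\Nset$ be the null set of Theorem \ref{thm:generic}. Suppose that \eqref{eq:problem} is solvable for the data $f$, and that $\tau\sigma\norm{K}^2<1$. For any $u^0 \in U$, let $u^{i+1} \defeq T(u^i)$ be the iterates of the PDHGM. Then there is $\mu>0$ such that
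    \[
        \norm{A(x^N-\hat x)}^2=
        \begin{cases}
            O(N^{-2-2\mu}), & f \notin \Nset, \\
            O(N^{-1-\mu}), & f \in \Nset.
        \end{cases}
    \]
\end{theorem}

\begin{remark}
    The set $\Nset$ is independent of the step lengths and of the initialisation. The number $\mu$ and the implied constants may depend on these, and on $f$.
\end{remark}

For a general proximal point method in a Hilbert space, the residual is only $o(N^{-1/2})$ \cite{davisyin}. The obstruction comes from rotations of arbitrarily low frequency. The next lemma says that a semi-algebraic monotone operator cannot rotate very slowly without also dissipating. Its proof uses curve selection in the manner of Kurdyka's proof of the {\L}ojasiewicz gradient inequality \cite{kurdyka}.

\begin{lemma}
    \label{lemma:four}
    Let $\Hop$ be a monotone operator with semi-algebraic graph on a Euclidean space, and let $\mathcal{B}$ be a ball. There are $C>0$ and $\eta \in (0,1]$ with the following property. Let $u_j \in \mathcal{B}$ and $v_j \in \Hop(u_j)$ for $j=1,\ldots,4$, and let $\rho,R>0$ satisfy $\norm{v_j} \le \rho$ and $\norm{u_i-u_j} \le R$ for all $i,j$. Put $q_{ij} \defeq \iprod{v_i-v_j}{u_i-u_j} \ge 0$ and $q \defeq \sum_{i<j}q_{ij}$. Then
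    \begin{equation}
        \label{eq:four}
        \abs{\iprod{v_1-v_2}{u_3-u_4}} \le C\Bigl(R+\frac{\rho}{R}\Bigr)^{\eta}\Bigl(\rho R+\frac{q}{R}\Bigr).
    \end{equation}
\end{lemma}

\begin{proof}
    Let $\psi(t)$ be the supremum of $\abs{\iprod{v_1-v_2}{u_3-u_4}}/(\rho R+q/R)$ over all configurations as in the statement with $R+\rho/R \le t$, or zero if there are none. The function $\psi$ is semi-algebraic, non-decreasing, and bounded by $2$. By (S1), it suffices to show that $\psi(t) \to 0$ as $t \searrow 0$.

    Suppose not. By (D2), there are $c>0$ and a configuration depending semi-algebraically on $t>0$ such that $R+\rho/R \le t$ and the ratio is at least $c$. As the numerator is at most $2\rho R$, this implies
    \begin{equation}
        \label{eq:four-contra}
        \abs{\iprod{v_1-v_2}{u_3-u_4}} \ge c\rho R
        \quad\text{and}\quad
        q \le 2\rho R^2/c.
    \end{equation}
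    All the quantities are Puiseux series in $t$. Let $a$ and $b$ be the leading exponents of $\rho$ and $R$. Since $R \to 0$ and $\rho/R \to 0$, we have $a>b>0$. The limits
    \[
        \xi_{ij} \defeq \lim_{t \searrow 0}\frac{u_i-u_j}{R},
        \qquad
        \nu_{ij} \defeq \lim_{t \searrow 0}\frac{v_i-v_j}{\rho}
    \]
    exist, and $\iprod{\nu_{12}}{\xi_{34}} \ne 0$ by \eqref{eq:four-contra}. We derive two linear relations that contradict this.

    The first comes from the polarisation identity
    \[
        \iprod{v_1-v_2}{u_3-u_4}+\iprod{v_3-v_4}{u_1-u_2}=q_{14}+q_{23}-q_{13}-q_{24}.
    \]
    The right-hand side is $O(\rho R^2)$. Dividing by $\rho R$, we get in the limit
    \begin{equation}
        \label{eq:rel1}
        \iprod{\nu_{12}}{\xi_{34}}+\iprod{\nu_{34}}{\xi_{12}}=0.
    \end{equation}

    The second comes from comparing nearby values of $t$. As $u_i$ is bounded and $v_i=O(\rho)$, termwise differentiation shows that $t\dot u_i$ and $t^2\ddot u_i$ are $o(1)$, while $t\dot v_i$ and $t^2\ddot v_i$ are $O(\rho)$. We apply monotonicity to the point $(u_i,v_i)$ at $(1+h)t$ and the point $(u_j,v_j)$ at $t$. By Taylor's formula, uniformly for $\abs{h} \le 1/2$,
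    \[
        0 \le q_{ij}+hB_{ij}+h^2 o(\rho),
        \quad\text{where}\quad
        B_{ij} \defeq \iprod{t\dot v_i}{u_i-u_j}+\iprod{v_i-v_j}{t\dot u_i}.
    \]
    Take $h=\pm\lambda R$ for a fixed $\lambda>0$. By \eqref{eq:four-contra}, $\limsup_{t \searrow 0}\abs{B_{ij}}/(\rho R) \le 2/(c\lambda)$. Since $\lambda$ is arbitrary, $B_{ij}=o(\rho R)$. It follows that
    \[
        \iprod{t(\dot v_1-\dot v_2)}{u_3-u_4}+\iprod{v_3-v_4}{t(\dot u_1-\dot u_2)}
        =B_{14}-B_{13}-B_{24}+B_{23}=o(\rho R).
    \]
    Termwise differentiation also gives $t(\dot v_1-\dot v_2)/\rho \to a\nu_{12}$ and $t(\dot u_1-\dot u_2)/R \to b\xi_{12}$. Therefore
    \begin{equation}
        \label{eq:rel2}
        a\iprod{\nu_{12}}{\xi_{34}}+b\iprod{\nu_{34}}{\xi_{12}}=0.
    \end{equation}
    As $a \ne b$, the relations \eqref{eq:rel1} and \eqref{eq:rel2} force $\iprod{\nu_{12}}{\xi_{34}}=0$, a contradiction.
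\end{proof}

The lemma implies that an orbit with a large residual is nearly straight over a long time. Such an orbit would travel too far.

\begin{proposition}
    \label{prop:residual}
    Let $\Hop$ be a maximal monotone operator on a Euclidean space, with semi-algebraic graph and with a zero. If $v^i \defeq u^{i-1}-u^i \in \Hop(u^i)$ for all $i \ge 1$, then $\norm{v^N}=O(N^{-1-\mu})$ for some $\mu>0$.
\end{proposition}

\begin{proof}
    Write $\rho_i \defeq \norm{v^i}$ and $q_{i,j} \defeq \iprod{v^i-v^j}{u^i-u^j} \ge 0$. Then
    \begin{equation}
        \label{eq:dissip}
        \norm{u^{i-1}-u^{j-1}}^2-\norm{u^i-u^j}^2=2q_{i,j}+\norm{v^i-v^j}^2.
    \end{equation}
    With $j=i+1$, this shows that $\rho_i$ is non-increasing. The same identity with a zero of $\Hop$ in place of $u^j$ shows that the distance to each zero is non-increasing, and that $\sum_i\rho_i^2<\infty$. Hence the iterates stay in a ball, and $\rho_i=O(i^{-1/2})$. On this ball, we apply (S2) to $\dist(u,\Hop^{-1}(0))$ and $\norm{u-(I+\Hop)^{-1}u}$. We obtain $\beta \in (0,1/2]$ such that
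    \begin{equation}
        \label{eq:holder}
        \norm{u^i-u^j} \le 2\dist(u^m,\Hop^{-1}(0)) \le Cm^{-\beta},
        \quad (i,j \ge m \ge 1).
    \end{equation}
    Here and below, $C$ denotes constants that do not depend on $m$ or $\ell$.

    Let $\eta$ be given by Lemma \ref{lemma:four} for this ball, and put $\mu \defeq \beta\eta/4$. We claim that for all large $m$,
    \begin{equation}
        \label{eq:claim}
        m^{1+\mu}\rho_m \ge 1 \implies \rho_{3m} \le \rho_m/9.
    \end{equation}
    Granting this, $b_m \defeq m^{1+\mu}\rho_m$ satisfies $b_{3m} \le \max\{b_m,9\}$ for large $m$. It is therefore bounded along a geometric progression, and the monotonicity of $\rho_m$ finishes the proof.

    To prove \eqref{eq:claim}, fix $m$ with $m^{1+\mu}\rho_m \ge 1$, and write $\rho \defeq \rho_m$. For $\ell \ge 1$, define
    \[
        g_k(\ell) \defeq \frac{\norm{u^{k+\ell}-u^k}^2}{\ell^2},
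        \qquad
        \Delta_k(\ell) \defeq u^k-2u^{k+\ell}+u^{k+2\ell},
    \]
    and the averages
    \[
        S_\ell \defeq \frac1m\sum_{k=m+1}^{2m}g_k(\ell),
        \qquad
        W_\ell \defeq \frac1m\sum_{k=m+1}^{2m}\frac{\norm{\Delta_k(\ell)}^2}{\ell^2\rho^2}.
    \]
    The parallelogram law gives $g_k(2\ell)=\frac12(g_k(\ell)+g_{k+\ell}(\ell))-\norm{\Delta_k(\ell)}^2/(4\ell^2)$. Since $0 \le g_k(\ell) \le \rho^2$ for $k \ge m$, it follows that
    \begin{equation}
        \label{eq:scale}
        S_\ell-S_{2\ell} \le \rho^2\Bigl(\frac{\ell}{2m}+\frac{W_\ell}{4}\Bigr).
    \end{equation}

    We bound $W_\ell$ in two ways. Summing \eqref{eq:dissip}, we have for all $i,j \ge 0$ that
    \begin{equation}
        \label{eq:dissip-sum}
        \sum_{k>m}\bigl(2q_{k+i,k+j}+\norm{v^{k+i}-v^{k+j}}^2\bigr) \le \norm{u^{m+i}-u^{m+j}}^2 \le (i-j)^2\rho^2.
    \end{equation}
    Also, $\Delta_k(\ell)=\sum_{i=1}^{\ell}(v^{k+i}-v^{k+\ell+i})$. The Cauchy--Schwarz inequality and \eqref{eq:dissip-sum} thus give
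    \begin{equation}
        \label{eq:small-scales}
        W_\ell \le \ell^2/m.
    \end{equation}
    For the second bound, we write
    \[
        \norm{\Delta_k(\ell)}^2=\sum_{i=1}^{\ell}\Bigl(\iprod{v^{k+i}-v^{k+\ell+i}}{u^k-u^{k+\ell}}-\iprod{v^{k+i}-v^{k+\ell+i}}{u^{k+\ell}-u^{k+2\ell}}\Bigr).
    \]
    Lemma \ref{lemma:four} applies to each of these $2\ell$ inner products with $R=2\ell\rho$. By \eqref{eq:dissip-sum}, the corresponding quantity $q$ has average at most $3R^2/m$ over $k=m+1,\ldots,2m$. Hence
    \begin{equation}
        \label{eq:large-scales}
        W_\ell \le C\Bigl(\ell\rho+\frac1\ell\Bigr)^\eta\Bigl(1+\frac{1}{m\rho}\Bigr) \le C\bigl((\ell\rho)^\eta+\ell^{-\eta}\bigr)m^\mu.
    \end{equation}

    Let $\bar\ell$ be the largest power of two with $\bar\ell\rho \le m^{-\beta/2}$. For large $m$ we have $\bar\ell \ge 1$, because $\rho=O(m^{-1/2})$. Moreover, $\bar\ell/m \le m^{\mu-\beta/2} \le m^{-\mu}$, and \eqref{eq:holder} gives $S_{\bar\ell} \le Cm^{-\beta}\rho^2$. We sum \eqref{eq:scale} over $\ell=1,2,4,\ldots,\bar\ell/2$, using \eqref{eq:small-scales} for $\ell \le m^{1/4}$ and \eqref{eq:large-scales} for the other $\ell$. All the sums are geometric, so
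    \[
        \rho_{3m}^2 \le S_1 \le C\rho^2\Bigl(m^{-\beta}+m^{-\mu}+m^{-1/2}+\bigl(m^{-\beta\eta/2}+m^{-\eta/4}\bigr)m^\mu\Bigr) \le C\rho^2m^{-\mu}.
    \]
    For large $m$, this proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:standard}]
    We apply Proposition \ref{prop:residual} to $\Hop=M^{-1}H_f$, with the inner product $\iprod{\cdot}{\cdot}_M$. By \eqref{eq:pp}, the iterates $u^N$ have residuals $M(u^{N-1}-u^N)$ of size $O(N^{-1-\mu})$. They are also bounded. For $f \notin \Nset$ the claim now follows from Theorem \ref{thm:generic}, and for $f \in \Nset$ from \eqref{eq:sqrt}.
\end{proof}

\section{Sharpness and the role of the assumptions}
\label{sec:sharp}

\subsection{Counterexamples}

Throughout this subsection, $X=\R^2$, $Ax=x_1$, $G_0(z)=z^2/2$, $Y=\{0\}$, and $\tau=1$. The PDHGM is then the proximal point method for $G$. We write $e_i \defeq x_1^i-f$, and use the following observation. If positive numbers satisfy $z_i \le z_{i+1}+cz_{i+1}^{r+1}$ with $c,r>0$, then
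\[
    z_{i+1}^{-r}-z_i^{-r} \le z_{i+1}^{-r}\bigl(1-(1+cz_{i+1}^r)^{-r}\bigr) \le cr,
\]
and hence
\begin{equation}
    \label{eq:slow}
    z_N \ge c'N^{-1/r} \quad\text{for some } c'>0 \text{ and all } N \ge 1.
\end{equation}

The first two examples show that neither of the exponents $2$ and $1$ in Theorem \ref{thm:standard} can be raised over the whole class of problems.

\begin{example}[The generic exponent]
    \label{ex:generic}
    Let $G_1(x)=(x_2-x_1)^k/k$ for an even $k \ge 4$. The solution is $(f,f)$. With $z_i \defeq x_2^i-x_1^i$, the iteration reads
    \[
        2e_{i+1}=e_i+z_{i+1}^{k-1},
        \qquad
        z_{i+1}+\tfrac32z_{i+1}^{k-1}=z_i+\tfrac12e_i.
    \]
    If $e_0,z_0>0$, both sequences stay positive, and \eqref{eq:slow} holds with $r=k-2$. Thus, for every $f$, there is $c>0$ with
    \[
        \abs{x_1^N-\hat x_1}^2 \ge cN^{-2-2/(k-2)}
        \quad\text{and}\quad
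        \abs{x_2^N-\hat x_2}^2 \ge cN^{-2/(k-2)}.
    \]
    The second bound shows that no uniform exponent is available outside the strongly convex subspace.
\end{example}

\begin{example}[Exceptional data]
    Let $G_1$ be the indicator function of $\{x_1 \ge x_2^k\}$ for an even $k \ge 2$, and let $f=0$. The solution is $0$. With $z_i \defeq x_2^i$, the iteration reads
    \[
        2e_{i+1}=e_i+\lambda_i,
        \qquad
        z_i=z_{i+1}+k\lambda_iz_{i+1}^{k-1},
    \]
    where $e_{i+1} \ge z_{i+1}^k$, and the multiplier $\lambda_i \ge 0$ vanishes unless equality holds. If $e_0,z_0>0$, both sequences stay positive, and $\lambda_i \le 2z_{i+1}^k$. So \eqref{eq:slow} holds with $r=2k-2$, and
    \[
        \abs{x_1^N-\hat x_1}^2 \ge z_N^{2k} \ge cN^{-1-1/(k-1)}.
    \]
\end{example}

The next two examples show that the error bound needs both the saddle point structure and some restriction on oscillation.

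\begin{example}[Monotone operators]
    For $k \ge 2$, replace $H_f$ by the polynomial map
    \[
        H_f(x) \defeq \bigl(x_1-f-x_2^k,\ kx_2^{2k-1}\bigr).
    \]
    Its Jacobian satisfies $\iprod{H_f'(x)h}{h} \ge h_1^2/2$, so it is monotone, and strongly monotone in $x_1$. Its zero is $(f,0)$. At the point $(f+t^k,t)$, the error in $x_1$ is $t^k$, while the residual is $kt^{2k-1}$. Hence \eqref{eq:peb-intro} fails for \emph{every} $f$. With $z_i \defeq x_2^i$, the proximal point method reads $z_i=z_{i+1}+kz_{i+1}^{2k-1}$ and $2e_{i+1}=e_i+z_{i+1}^k$. If $e_0,z_0>0$, then \eqref{eq:slow} gives $e_N^2 \ge cN^{-1-1/(k-1)}$, again for every $f$.
\end{example}

\begin{example}[Non-definable functions]
    \label{ex:wild}
    Let $\chi$ be smooth, supported in $(3/4,3/2)$, and equal to one near $1$. Put
    \[
        G_1(x) \defeq \tfrac12x_1^2+x_2^4+c\sum_{j \ge 1}16^{-j}\chi(2^jx_2)\sin(4^jx_1).
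    \]
    The terms of the sum have disjoint supports, and $G_1$ is $C^1$. For $x_2 \ne 0$, the derivatives $\partial_{11}$, $\partial_{12}$, and $\partial_{22}$ of the sum are $O(1)$, $O(\abs{x_2})$, and $O(x_2^2)$. So $G_1$ is convex for a small $c \in (0,1/10]$. The solution is $(f/2,0)$.

    Take $x_2=2^{-j}$, and let $x_1$ solve $2x_1-f+c4^{-j}\cos(4^jx_1)=0$. The residual has norm $4 \cdot 8^{-j}$, while $\abs{x_1-\hat x_1}=\frac c2 4^{-j}\abs{\cos(4^jx_1)}$. Since $\cos4\phi=1-8\cos^2\phi+8\cos^4\phi$, we have $\abs{\cos(4^jf/2)} \ge 1/10$ for one of any two consecutive $j$. For these $j$, the bound $\abs{4^jx_1-4^jf/2} \le c/2$ gives $\abs{\cos(4^jx_1)} \ge 1/20$. Hence \eqref{eq:peb-intro} fails for every $f$.
\end{example}

\subsection{The mean error without definability}

In Example \ref{ex:wild} the error oscillates with the data. This suggests that its mean is small. We show that for a regularised PDHGM and a quadratic data term this holds without definability, and with explicit constants free of the dimensions.

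\begin{proposition}
    \label{prop:bias}
    Let $X$ and $Y$ be arbitrary Hilbert spaces, $A$ and $K$ bounded, and $G_0=\norm{\cdot}^2/2$. Let $f=f_0+s\zeta$ for a standard Gaussian $\zeta \in \R^d$. Suppose that for each $f$, problem \eqref{eq:problem} has a solution of norm at most $R(f)$, where $\E R(f)^4 \le \bar R^4$. Given $N \ge 2$ and $\Lambda>0$ with $\Lambda \ge \norm{K}$, add $\lambda\norm{\cdot}^2/2$ to both $G_1$ and $F^*$, where $\lambda \defeq 3\Lambda(N^{2/N}-1)$. Then $N$ steps of the PDHGM on this problem, with $\tau=\sigma=1/(2\Lambda)$ and $u^0=0$, give
    \[
        \bigl\|\E\,A(x^N-\hat x)\bigr\| \le \frac{\lambda\bar R^2}{2s}+\frac{\sqrt3\,\norm{A}\bar R}{N^2}=O\Bigl(\frac{\log N}{N}\Bigr).
    \]
\end{proposition}

\begin{proof}
    Let $u_\lambda$ solve the regularised problem, and let $V_\lambda(f)$ and $V(f)$ be the two optimal values. Testing the saddle point inequalities of the regularised problem with $\hat x$ and $\hat y$ gives $\abs{V_\lambda(f)-V(f)} \le \lambda R(f)^2/2$.

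    The function $V$ is convex, and $V(f') \le V(f)+\iprod{f-A\hat x}{f'-f}+\norm{f'-f}^2/2$. It therefore has the Lipschitz gradient $f-A\hat x$. Likewise, $\nabla V_\lambda(f)=f-Ax_\lambda$. For a unit vector $h$, Gaussian integration by parts yields
    \[
        \E\iprod{h}{A(\hat x-x_\lambda)}=s^{-1}\,\E\bigl[\iprod{h}{\zeta}(V_\lambda-V)(f)\bigr] \le \frac{\lambda\bar R^2}{2s}.
    \]

    It remains to compare $u^N$ with $u_\lambda$. From $-\lambda u_\lambda \in H_f(u_\lambda)$ and monotonicity, $\norm{u_\lambda} \le R(f)$. Since $\Lambda I \le M \le 3\Lambda I$, the operator $M^{-1}(H_f+\lambda I)$ is strongly monotone in $\norm{\cdot}_M$ with factor $\lambda/(3\Lambda)$. Each step thus divides $\norm{u^i-u_\lambda}_M$ by at least $1+\lambda/(3\Lambda)=N^{2/N}$. Hence $\norm{u^N-u_\lambda} \le \sqrt3R(f)/N^2$.
\end{proof}

\section{Examples from image processing and regression}
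\label{sec:examples}

All the problems in this section are discretised.

\subsection{Least squares with sums of norms}

Let $Y$ be a product of Euclidean blocks, and consider
\begin{equation}
    \label{eq:rlsq}
    \min_{x \in X}\ \frac12\norm{f-Ax}^2+\sum_j\alpha_j\norm{(Kx)_j},
    \qquad (\alpha_j>0).
\end{equation}
This is \eqref{eq:problem} with $G_1=0$, and with $F^*$ the indicator function of a product of balls. The objective is finite, and coercive modulo $\ker A \cap \ker K$, so a saddle point exists for every $f$. For fixed dimensions and block sizes, all choices of $A$, $K$, and $(\alpha_j)$ together form one semi-algebraic family. Theorem \ref{thm:standard} therefore applies to every instance, and the constant $C$ in Theorem \ref{thm:anchored} is common to all of them.

With $K=I$ we obtain the Lasso and the group Lasso. Here $Ax$ is the prediction, and $C$ is independent of the design matrix.

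With $K=\nabla$ we obtain isotropic total variation ($\TV$) regularisation. For inpainting, the theorems control the image on the observed pixels. For subsampled Fourier data, they control the observed coefficients. For periodic deblurring with Fourier multiplier $\hat a$, let $P_c$ project onto the frequencies where $\abs{\hat a} \ge c>0$, as in \cite{vp}. Then $\norm{P_c(x^N-\hat x)} \le c^{-1}\norm{A(x^N-\hat x)}$, so the rates hold on every such subspace at once. No choice of $c$ enters the algorithms.

\subsection{$\TGV^2$ denoising}

Second-order $\TGV$ denoising \cite{tgv} is the case of \eqref{eq:rlsq} in which $x=(x_1,x_2)$ consists of an image and a vector field, and
\[
    Ax=x_1,
    \qquad
    Kx=(\nabla x_1-x_2,\ \mathcal{E}x_2),
\]
with $\mathcal{E}$ the symmetrised gradient. The strongly convex subspace is the whole image. For each image size and each choice of regularisation parameters, Theorem \ref{thm:standard} thus gives
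\[
    \norm{x_1^N-\hat x_1}^2=O(N^{-2-2\mu})
\]
for the unmodified PDHGM and almost every noisy image $f$. This is a faster rate than the guarantees of the partially accelerated methods in \cite{vp}, in agreement with the long-run behaviour reported there.

\subsection{Persistent degeneracy in $\TV$ inpainting}

One might expect noise to remove all degeneracy from \eqref{eq:rlsq}, so that the theory of local linear convergence would apply. We show that it does not.

Consider a $3 \times 3$ image whose central pixel is missing, so that $f \in \R^8$. Orient the twelve edges of the pixel grid towards increasing indices, and let $K$ take the difference along each edge. Then $K^*y$ is the inflow minus the outflow of $y$ at each pixel. For $(i,j) \in \{1,2\}^2$, the two edges leaving $(i,j)$ form a block, with dual variable $y_{ij}$ in the unit disc. The other four edges form a path through the five pixels of the last row and column, and have dual variables in $[-1,1]$. This is the usual forward-difference discretisation of isotropic $\TV$, with weight one.

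\begin{proposition}
    \label{prop:inpainting}
    For all $f$ in a non-empty open subset of $\R^8$, the solution set $S$ of this problem contains a point $\hat u$ such that for every neighbourhood $\mathcal{U}$ of $\hat u$:
    \begin{enumerate}
        \item[(i)] there is no $\kappa$ with $\dist(u,S) \le \kappa\dist(0,H_f(u))$ for all $u \in \mathcal{U}$;
        \item[(ii)] for any admissible step lengths, the PDHGM satisfies $\sup_{u^0 \in \mathcal{U}}\dist(u^N,S) \ge c/N$ for some $c>0$ and all large $N$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    Let $\hat x$ equal $l$ at the pixels $(1,1)$, $(1,2)$, and $(2,1)$, and $h>l$ at the other six. Put $e \defeq (1,1)/\sqrt2$ and $\hat y_{12}=\hat y_{21}=\hat y_{22} \defeq e$. Choose $\hat y_{11}$ in the open unit disc, and the four path variables in $(-1,1)$. Then $K\hat x \in \partial F^*(\hat y)$, and $K^*\hat y$ vanishes at the centre. Hence $\hat u=(\hat x,\hat y)$ is a solution for the data $f \defeq \hat x+K^*\hat y$, restricted to the observed pixels.

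    This data depends affinely on eight free parameters. A flow on a tree is determined by its divergence, and the divergence sums to zero. So the three low pixels determine $(l,\hat y_{11})$, and the five path pixels determine $h$ and the path variables. The affine map is therefore injective, and the data so obtained fill an open set.

    Any dual solution $y$ forms a saddle point with $\hat x$, which forces $y_{12}=y_{21}=e$. The condition $K^*y=0$ at the centre then says that the components of $y_{22}$ sum to $\sqrt2$. In the unit disc, this forces $y_{22}=e$.

    Now add to $\hat y$ a circulation of small size $t>0$ around the square $(2,2)$, $(3,2)$, $(3,3)$, $(2,3)$. This preserves $K^*y$, keeps the path variables in $(-1,1)$, and moves $y_{22}$ to $e+t(1,-1)$. Rescale $y_{22}$ to unit length, which changes it by $O(t^2)$, and call the result $y^t$. Since $K\hat x$ vanishes on the edges of the square, we still have $K\hat x \in \partial F^*(y^t)$. The point $u_t \defeq (\hat x,y^t)$ thus has a residual $v_t=O(t^2)$, whereas $\dist(u_t,S) \ge t$ for small $t$. This proves (i).

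    By \eqref{eq:pp}, $u_t=T(u_t+M^{-1}v_t)$, so the first step from $u^0=u_t$ has length $O(t^2)$. In the norm $\norm{\cdot}_M$ no later step is longer. Hence $\dist(u^N,S) \ge t-CNt^2$, and the choice $t=1/(2CN)$ proves (ii).
\end{proof}

On this open set of data, the full error bound fails and the PDHGM has no locally uniform linear rate. The partial error bound of Theorem \ref{thm:generic}, and with it the accelerated rate on the observed pixels, still holds for almost all of these data.

\begin{thebibliography}{99}
\small

\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{bdl}
J.~Bolte, A.~Daniilidis, and A.~S.~Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36 (2011), 55--70.

\bibitem{blt}
J.~M.~Borwein, G.~Li, and M.~K.~Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33.

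\bibitem{tgv}
K.~Bredies, K.~Kunisch, and T.~Pock, Total generalized variation, \emph{SIAM J. Imaging Sci.} 3 (2010), 492--526.

\bibitem{cp}
A.~Chambolle and T.~Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011), 120--145.

\bibitem{davisyin}
D.~Davis and W.~Yin, Convergence rate analysis of several splitting schemes, in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016, 115--163.

\bibitem{diaz}
M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, and J.~Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436, 2026.

\bibitem{dries}
L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{driesmiller}
L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

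\bibitem{dil}
D.~Drusvyatskiy, A.~D.~Ioffe, and A.~S.~Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016), 513--534.

\bibitem{heyuan}
B.~He and X.~Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, \emph{SIAM J. Imaging Sci.} 5 (2012), 119--149.

\bibitem{jiang}
X.~Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035, 2026.

\bibitem{kurdyka}
K.~Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{lfp}
J.~Liang, J.~Fadili, and G.~Peyr\'e, Local linear convergence analysis of primal--dual splitting methods, \emph{Optimization} 67 (2018), 821--853.

\bibitem{lieder}
F.~Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021), 405--418.

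\bibitem{loi}
T.~L.~Loi, Verdier and strict Thom stratifications in o-minimal structures, \emph{Illinois J. Math.} 42 (1998), 347--356.

\bibitem{ouyangxu}
Y.~Ouyang and Y.~Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021), 1--35.

\bibitem{spielman}
D.~A.~Spielman and S.-H.~Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004), 385--463.

\bibitem{vaiter}
S.~Vaiter, C.~Deledalle, J.~Fadili, G.~Peyr\'e, and C.~Dossal, The degrees of freedom of partly smooth regularizers, \emph{Ann. Inst. Statist. Math.} 69 (2017), 791--832.

\bibitem{blockprox}
T.~Valkonen, Block-proximal methods with spatially adapted acceleration, \emph{Electron. Trans. Numer. Anal.} 51 (2019), 15--49.

\bibitem{subreg}
T.~Valkonen, Preconditioned proximal point methods and notions of partial subregularity, \emph{J. Convex Anal.} 28 (2021), 251--278. arXiv:1711.05123.

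\bibitem{vp}
T.~Valkonen and T.~Pock, Acceleration of the PDHGM on strongly convex subspaces, arXiv:1511.06566, 2015.

\bibitem{yomdin}
Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
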